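# On Postulates for Update Sequences: A Representation Theorem for Causal Rejection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sequences of finite, propositional, non-disjunctive logic programs, with either strong or default negation in rule heads. Eiter, Fink, Sabbatini, and Tompits asked whether update semantics for such sequences can be characterized by postulates, in the style of belief revision. We give nine postulates. All of them hold for the plain union of programs, so none requires that a conflict be resolved. Nevertheless, four of them imply the causal rejection principle. Our main result determines all semantics which satisfy the nine: they correspond one-to-one to threshold functions on literals. For extended programs, exactly four of these semantics are invariant under renaming of literals: plain union, a refined semantics, justified updates, and the update answer sets of Eiter *et al.* For generalized programs, exactly twenty are invariant under renaming of atoms. They include update answer sets, justified updates, dynamic stable models, and refined dynamic stable models, and we characterize each of these as the greatest or the only solution of a list of postulates.

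## 1 Introduction

### 1.1 Motivation and Context

When a logic program is updated, new rules may contradict old ones. A common response is the *causal rejection principle* (Leite and Pereira 1998): a rule may be violated only if a more recent rule with the complementary head has a true body. The principle underlies justified updates, dynamic stable models (Alferes *et al.* 2000), update answer sets (Eiter *et al.* 2002), and refined dynamic stable models (Alferes *et al.* 2005). Leite and Slota (2023) survey the area.

Each of these semantics was introduced by a construction, and its properties were examined afterwards. Eiter *et al.* (2002) tested theirs against the AGM postulates (Alchourrón *et al.* 1985) and against postulates for update and iterated revision. Most of the postulates failed. They asked for postulates suited to logic programs, together with an AGM-style characterization of the operators satisfying them, and expected this to be difficult.

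Representation theorems have since been proved for operators on SE-models (Delgrande *et al.* 2013; Slota and Leite 2014). These do not cover causal rejection: Slota and Leite showed that an operator which depends only on SE-models cannot both yield supported models and update facts as expected. Their exception-based operators (Slota and Leite 2017) do capture two of the causal rejection semantics, again by construction. Further principles have been proposed and verified for particular semantics (Alferes *et al.* 2005; Osorio and Cuevas 2007; Slota *et al.* 2014). To our knowledge, no published list of postulates is satisfied by all four semantics and has had its solutions determined.

Two questions thus remain. Does causal rejection follow from more basic requirements? And which semantics other than the known ones meet those requirements?

### 1.2 Main Contributions

We answer both questions for finite propositional programs without disjunction. Extended programs (strong negation in heads) and generalized programs (default negation in heads) are treated by the same proofs.

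(1) We formulate nine postulates, (R1)–(R9). None mentions conflicts or rejection, and all hold if an update simply adds its rules. We show that four of them imply the causal rejection principle (Theorem 4).

(2) We prove a representation theorem (Theorem 5). A semantics satisfies (R1)–(R9) iff it is a *threshold semantics*. The threshold of a literal specifies how old a reason for it may be, relative to the last applicable rule against it. Under invariance with respect to renaming, exactly four semantics remain for extended programs, and exactly twenty for generalized programs (Corollary 1).

(3) We locate the established semantics among the solutions (Theorem 7) and characterize each of them (Corollary 2). In particular, the semantics of Eiter *et al.* is the greatest solution of (R1)–(R9).

### 1.3 Structure of the Paper

Section 2 fixes notation. Section 3 introduces threshold semantics, and Section 4 presents the postulates. Section 5 proves the representation theorem. Section 6 relates it to other approaches, and Section 7 concludes. The verification of the postulates is given in the appendix.

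## 2 Preliminaries

We fix a countably infinite set of atoms and consider two languages.

- In *extended logic programs* (ELPs; Gelfond and Lifschitz 1991), the *objective literals* are the atoms $A$ and their strong negations $\neg A$. These are the only *literals*, and $A$ and $\neg A$ are complementary.
- In *generalized logic programs* (GLPs), the objective literals are the atoms. The literals are the atoms $A$ and the *default literals* $\mathit{not}\,A$, and these two are complementary.

Thus, a literal is whatever may stand in a head. Its complement is written $\bar L$.

A *rule* $r$ has the form $H(r)\leftarrow B(r)$. The head $H(r)$ is a literal, or is absent, in which case $r$ is a *constraint*. The body $B(r)$ is a finite set of expressions $K$ and $\mathit{not}\,K$, with $K$ objective. The *prerequisites* $\mathit{pre}(r)$ are the literals in the body, i.e., the positive body for ELPs and the whole body for GLPs. A rule is *about* the atom in its head. A *tautology* is a rule $L\leftarrow L$. A *program* is a finite set of rules.

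An *interpretation* is a finite consistent set $S$ of objective literals; we also read it as a set of facts. In $S$, $K$ is true iff $K\in S$, and $\mathit{not}\,K$ is true iff $K\notin S$. The set of true literals is $S^*$. A rule is *applicable* if its body is true. It is *violated* if it is applicable and has no true head, and *satisfied* otherwise. A model $S$ of $P$ is an *answer set*, written $S\in\mathcal S(P)$, iff $S$ can be ordered so that each element is the head of an applicable rule whose objective prerequisites come earlier (Fages 1994).

Let $S$ be a model of $U$. Then $U$ *fires* the heads of its applicable rules. A set $H\subseteq S^*$ is *closed under $U$ at $S$* if it contains $H(r)$ for each applicable $r\in U$ with $\mathit{pre}(r)\subseteq H$. We write $U\equiv V$ if $U$ and $V$ have the same models and, at each model, fire the same literals and have the same closed sets. For ELPs, agreement on models and closed sets is strong equivalence (Lifschitz *et al.* 2001; Turner 2003). The additional condition on fired literals is familiar from supported models (Truszczyński and Woltran 2008).

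An *update sequence* is a tuple $\mathbf P=(P_1,\dots,P_n)$ of programs, $n\ge1$. An *occurrence* is a rule together with an index $i$ such that the rule is in $P_i$. A *loop* is a list $r_1,\dots,r_k$ of distinct occurrences, $k\geq 1$, with $H(r_i)\in\mathit{pre}(r_{i+1})$ for all $i$ modulo $k$. The *track* of an atom results from $\mathbf P$ by keeping only the rules about that atom and dropping empty programs.

An *update semantics* $\sigma$ assigns to each $\mathbf P$ a set of interpretations over the atoms occurring in $\mathbf P$. We compare semantics by inclusion on every sequence.

**Definition 1.** An interpretation $S$ is *causal* for $\mathbf P$ if it violates no constraint, and every violated occurrence is followed, in a strictly later program, by an applicable rule with the complementary head.

Equivalently, no constraint is violated and, in each track, the last program containing an applicable rule (if any) contains no violated rule. In particular, the complement of the head of a violated rule is true.

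## 3 Threshold Semantics

### 3.1 Basic Approach

Fix $\mathbf P$ and $S$. A *reason* for $L\in S^*$ is an applicable occurrence with head $L$. A default literal has one further reason, its *default assumption*, which has no prerequisites.

If no rule about the atom of $L$ is violated, all reasons for $L$ have *degree* 0. Otherwise, let $P_v$ be the last program containing such a violated rule. Then a reason for $L$ has degree

- 1, if it occurs in $P_i$ with $i>v$;
- 2, if it occurs in $P_v$;
- 3, if it occurs in $P_i$ with $i<v$;
- 4, if it is the default assumption.

**Definition 2.** A *threshold function* $\theta$ maps objective literals to $\{0,1,2,3\}$ and default literals to $\{0,1,2,3,4\}$. A reason for $L$ is *admissible* if its degree is at most $\theta(L)$.

A *derivation* of $S$ is an enumeration $L_1,\dots,L_k$ of the elements of $S$ and of the true default literals whose atoms occur in $\mathbf P$, together with an admissible reason for each $L_j$ whose prerequisites are among $L_1,\dots,L_{j-1}$.

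The *threshold semantics* $\rho_\theta$ assigns to $\mathbf P$ the causal interpretations which have a derivation.

Derivations play the role of the level mappings of Fages (1994), which Banti *et al.* (2005) applied to updates.

**Example 1.** For a literal $L$, consider the *test sequences*

$$
\begin{aligned}
\mathbf T_0(L)&=(\{L\leftarrow\}),\\
\mathbf T_1(L)&=(\{\bar L\leftarrow\},\ \{L\leftarrow\}),\\
\mathbf T_2(L)&=(\{\bar L\leftarrow,\ L\leftarrow\},\ \{L\leftarrow L\}),\\
\mathbf T_3(L)&=(\{L\leftarrow\},\ \{\bar L\leftarrow\},\ \{L\leftarrow L\}),\\
\mathbf T_4(L)&=(\{\bar L\leftarrow\},\ \{L\leftarrow L\}).
\end{aligned}
$$

Let $\langle L\rangle=\{L\}$ if $L$ is objective, and $\langle L\rangle=\emptyset$ otherwise. This interpretation is causal for all five sequences. A tautology cannot be used in a derivation, and for $d\le3$ the fact $L\leftarrow$ has degree $d$ in $\mathbf T_d(L)$. Hence

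$$\langle L\rangle\in\rho_\theta(\mathbf T_d(L))\quad\text{iff}\quad d\le\theta(L).\tag{1}$$

Consequently, $\rho_\theta$ determines $\theta$, and $\rho_\theta\subseteq\rho_{\theta'}$ iff $\theta\le\theta'$ pointwise.

### 3.2 Properties and Characterizations

**Theorem 1.**

(i) If $\theta$ is constantly 0, then $\rho_\theta(\mathbf P)=\mathcal S(P_1\cup\dots\cup P_n)$.

(ii) If $\mathbf P$ has no loop, then $\rho_\theta(\mathbf P)$ is the same for all $\theta\ge1$.

*Proof.* (i) If a causal $S$ violates a rule, then the complement of its head is true and has no reason of degree 0. So only models of the union qualify. For these, all reasons are admissible.

(ii) Let $S\in\rho_\theta(\mathbf P)$. Each literal in its derivation has a reason of degree at most 1. This is immediate if no rule about its atom is violated, and follows from causality otherwise. In the absence of loops, these reasons can be ordered into a derivation. ∎

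## 4 Principles of Program Updates

In what follows, $\mathbf X$ and $\mathbf Y$ are possibly empty sequences. Given $S\in\sigma(\mathbf P)$, a modification of $\mathbf P$ *retains* $S$ if $S$ is also assigned to the modified sequence. Labels such as (K7) and (C3) are those of Eiter *et al.* (2002).

### 4.1 Postulates from Belief Change

**(R1) Initialization.** $\sigma(P)=\mathcal S(P)$ for every single program $P$.

**(R2) Extensionality.** If $U\equiv V$, then $\sigma(\mathbf X,U)=\sigma(\mathbf X,V)$.

**(R3) Addition.** If $S\in\sigma(\mathbf P)$, then adding to some $P_i$ a rule satisfied by $S$ retains $S$.

**(R4) Deletion.** If $S\in\sigma(\mathbf P)$, then deleting from some $P_i$ a constraint, or a rule violated by $S$, retains $S$.

**(R5) Subsumption.** Let $r'\in P_j$, and let $r$ have the same head literal, with $B(r')\subseteq B(r)$. Then adding $r$ to $P_i$, for any $i\le j$, does not change $\sigma(\mathbf P)$.

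Postulate (R2) weakens the AGM postulate (K6), and also the weak independence of syntax of Osorio and Cuevas (2007). (R3) is a model-wise form of (K7) and of postulate (C4) of Darwiche and Pearl (1997). For violated rules, (R4) is a model-wise form of (C3) for single rules. For constraints, it is (K8) without the satisfiability proviso. (R5) strengthens the Augmented Update property of Eiter *et al.* As in Lehmann (1995), several postulates apply at every position of a sequence.

### 4.2 Structural Postulates

**(R6) Noninterference.** If $P$ and $Q$ share no atom, then $\sigma(\mathbf X,P,Q,\mathbf Y)=\sigma(\mathbf X,P\cup Q,\mathbf Y)$.

**(R7) Abbreviation.** Let $B$ be a body, and let $x$ be an atom which is not in $B$ and occurs in $(\mathbf X,U)$ only unnegated in bodies, if at all. Let $[B/x]$ replace $x$ by $B$. Then
$$\sigma(\mathbf X,U\cup\{x\leftarrow B\})=\{S^x\mid S\in\sigma((\mathbf X,U)[B/x])\},$$
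where $S^x=S\cup\{x\}$ if $B$ is true in $S$, and $S^x=S$ otherwise.

**(R8) Splitting.** If no atom of $\mathbf P$ occurs in a head of $\mathbf Q$, then
$$\sigma(\mathbf P,\mathbf Q)=\bigcup_{T\in\sigma(\mathbf P)}\sigma(T,\mathbf Q).$$

**(R9) Loops.** If $S\in\sigma(\mathbf P)$, then every loop of occurrences applicable in $S$ contains an occurrence $r$ whose replacement by $H(r)\leftarrow H(r)$ retains $S$.

Postulate (R6) extends the property of the same name in Eiter *et al.* It also allows empty programs to be inserted and dropped, which we do without mention. (R7) says that naming a body is harmless. Brass and Dix (1997) used such unfolding principles to characterize static semantics. (R8) is the splitting property of Lifschitz and Turner (1994). It can also be read as postulate (U8) of Katsuno and Mendelzon (1991), restricted to updates which leave the old atoms alone.

Postulate (R9) says that some link in a circular argument contributes no more than a tautology. It does not require tautologies to be without effect. Theorem 6 gives a further justification for it.

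### 4.3 Analysis of the Postulates

**Theorem 2.** Every threshold semantics satisfies (R1)–(R9).

*Proof.* See Appendix A. ∎

By Theorem 1(i), plain union therefore satisfies all nine postulates.

### 4.4 Further Properties

The following properties distinguish threshold semantics from one another. Each is required for all sequences, programs, and literals.

- *Overwriting:* $\sigma(\mathbf X,\{\bar L\leftarrow\},\{L\leftarrow\},\mathbf Y)=\sigma(\mathbf X,\{L\leftarrow\},\mathbf Y)$.
- *Expansion:* $\sigma(\mathbf X,P\cup Q,\mathbf Y)\subseteq\sigma(\mathbf X,P,Q,\mathbf Y)$.
- *Addition of Tautologies:* $\sigma(\mathbf P,\{L\leftarrow L\})=\sigma(\mathbf P)$.

The first is a form of (C2) for facts, and the second a form of (K3).

**Theorem 3.** The semantics $\rho_\theta$ satisfies

(i) Overwriting iff $\theta$ takes neither of the values 0 and 3;

(ii) Expansion iff $\theta$ does not take the value 2;

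(iii) Addition of Tautologies iff $\theta\le1$.

*Proof. Only-if parts.* We use (1). For (i), compare $\mathbf T_1(L)$ with $\mathbf T_0(L)$, and $\mathbf T_3(L)$ with $\mathbf T_4(L)$. For (ii), compare $\mathbf T_2(L)$ with $\mathbf T_3(L)$. For (iii), compare $\mathbf T_2(L)$ with its inconsistent first program.

*If parts.* (i) Since $L\leftarrow$ is always applicable, both sequences have the same causal interpretations. Consider one of them.

Suppose $L$ is true. If $\mathbf Y$ contains a violated rule about its atom, then both sequences have the same reasons and degrees. If not, then $L\leftarrow$ is an admissible reason for $L$ in both.

Suppose $L$ is false. Then $\bar L\leftarrow$ is a reason of degree 3. It is either inadmissible, or $\theta(\bar L)=4$ and the default assumption can replace it.

(ii) Dividing a program in two preserves causality and the degrees 0, 1, and 4. Degrees 2 and 3 remain at most 3.

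(iii) Both sequences have the same derivations. If $S$ is assigned to the longer one, then the complement of each violated head has a reason of degree 1 in the derivation. This reason lies in $\mathbf P$, so $S$ is causal for $\mathbf P$. The other inclusion is immediate. ∎

## 5 The Representation Theorem

### 5.1 Deriving Causal Rejection

In this subsection, $\sigma$ is any update semantics satisfying (R2), (R3), (R6), and (R7).

**Lemma 1.** If $S\in\sigma(\mathbf X,U)$, then $S$ is a model of $U$.

*Proof.* Suppose $S$ violates $r\in U$. Let $B$ consist of $B(r)$ and, unless $r$ is a constraint, the body expression stating that $H(r)$ is false. For a new atom $x$, (R7) gives $S\cup\{x\}\in\sigma(\mathbf X,U\cup\{x\leftarrow B\})$.

As $B$ is false in every model of $U$, we have $U\cup\{x\leftarrow B\}\equiv U$. So $S\cup\{x\}\in\sigma(\mathbf X,U)$ by (R2). This is impossible, because $x$ does not occur in $(\mathbf X,U)$. ∎

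**Lemma 2.** The set $\sigma(\mathbf P)$ depends only on the tracks of $\mathbf P$ and its set of constraints.

*Proof.* Let $N(\mathbf P)$ be the concatenation of the tracks, in a fixed order of the atoms, followed by one program holding all constraints. We show $\sigma(\mathbf P)=\sigma(N(\mathbf P))$.

Take a new atom $x_r$ for each occurrence $r$. Let $\mathbf P'$ result from replacing each $r$ by $H(r)\leftarrow x_r$, and let $D$ consist of the rules $x_r\leftarrow B(r)$. By repeated use of (R7), deleting the new atoms maps $\sigma(\mathbf P',D)$ onto $\sigma(\mathbf P)$. Likewise, it maps $\sigma(N(\mathbf P'),D)$ onto $\sigma(N(\mathbf P))$.

Two occurrences in $\mathbf P'$ share an atom only if they are about the same atom. So (R6) allows us to divide each program into its constraints and its parts about single atoms. It also allows us to swap adjacent parts which are not about the same atom, by merging them and dividing them in the other order. Finally, it allows us to merge the constraints. Hence $\sigma(\mathbf P',D)=\sigma(N(\mathbf P'),D)$. ∎

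**Theorem 4.** If an update semantics $\sigma$ satisfies (R2), (R3), (R6), and (R7), then every $S\in\sigma(\mathbf P)$ is causal for $\mathbf P$.

*Proof.* Take a counterexample with the fewest occurrences other than constraints. By Lemma 2, the constraints can be moved to the end, so $S$ satisfies them by Lemma 1. Hence, in some track, the last program with an applicable rule contains a violated rule.

Move this track to the end, and let $U$ be its last program. By Lemma 1, $U$ contains no violated rule. Therefore it contains no applicable rule.

Choose $r\in U$, and let $c$ be the constraint $\leftarrow B(r)$. By (R3), adding $c$ to $U$ retains $S$. Since $U\cup\{c\}\equiv(U\setminus\{r\})\cup\{c\}$, we may then delete $r$ by (R2). This gives a smaller counterexample. ∎

### 5.2 Determining All Solutions

From now on, $\sigma$ satisfies (R1)–(R9). We first collect some modifications which retain a given interpretation.

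**Lemma 3.** Let $S\in\sigma(\mathbf X,U)$ be a model of $V$. Suppose that, at $S$, every literal fired by $U$ is fired by $V$, and every set closed under $V$ is closed under $U$. Then $S\in\sigma(\mathbf X,V)$.

*Proof.* For each objective literal $K$ over the atoms of $U\cup V$, let $C$ contain $\leftarrow\mathit{not}\,K$ if $K\in S$, and $\leftarrow K$ otherwise. By (R3), $S\in\sigma(\mathbf X,U\cup V\cup C)$.

Every model of $C$ agrees with $S$ on these atoms. So Lemma 1 and the hypotheses yield $U\cup V\cup C\equiv V\cup C$. Apply (R2), and delete $C$ by (R4). ∎

**Lemma 4.** Let $S\in\sigma(\mathbf P)$.

(i) Deleting an inapplicable occurrence retains $S$.

(ii) Replacing an applicable occurrence $r$ by an applicable rule $r'$ with the same head literal and $\mathit{pre}(r')\subseteq\mathit{pre}(r)$ retains $S$.

(iii) Each element of $S$ is the head of an applicable rule of $\mathbf P$ which is not a tautology.

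*Proof.* (i) Constraints are covered by (R4). For any other rule $r$, append $\{r\}$ by (R3) and delete the original occurrence by (R5). Then delete the copy by Lemma 3, with $V=\emptyset$.

(ii) For a new atom $x$, replace $r$ by $H(r)\leftarrow x$ and append $\{x\leftarrow B(r)\}$. By (R7), $S\cup\{x\}$ is assigned to the result. Lemma 3 replaces the last program by $\{x\leftarrow B(r')\}$. Now eliminate $x$ by (R7).

(iii) Delete all constraints and violated rules by (R4). Append the set $Q$ of all remaining rules by (R3), and delete their earlier occurrences by (R5). By (R1), $S$ is an answer set of $Q$, and the claim follows. ∎

In view of (1), there is only one candidate for the threshold function of $\sigma$:

$$\theta(L)=\max\{d\mid\langle L\rangle\in\sigma(\mathbf T_d(L))\}.\tag{2}$$

**Lemma 5.** Equation (2) defines a threshold function, and $\langle L\rangle\in\sigma(\mathbf T_d(L))$ for all $d\le\theta(L)$.

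*Proof.* The set in (2) contains 0 by (R1). For objective $L$, it does not contain 4 by Lemma 4(iii).

It remains to pass from $\mathbf T_d(L)$ to $\mathbf T_{d-1}(L)$, for $d\ge2$, while retaining $\langle L\rangle$. For $d=4$, prepend $\{L\leftarrow\}$ by (R3). For $d=3$ and $d=2$, add $L\leftarrow$ to the second program by (R3). Then delete, by (R5), the other occurrences with head $L$ in the first two programs. ∎

**Theorem 5 (Representation).** An update semantics $\sigma$ for ELPs or for GLPs satisfies (R1)–(R9) iff $\sigma=\rho_\theta$ for some threshold function $\theta$. This function is unique.

*Proof.* The if part is Theorem 2, and uniqueness follows from (1). Let $\sigma$ satisfy the postulates, and define $\theta$ by (2).

**Part 1: $\sigma(\mathbf P)\subseteq\rho_\theta(\mathbf P)$.** Let $S\in\sigma(\mathbf P)$. By Theorem 4, $S$ is causal, so we need only find a derivation.

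*Choosing the reasons.* As long as some loop consists of applicable occurrences which are not tautologies, apply (R9) to it. Each step reduces the number of such occurrences. So we reach a sequence $\mathbf P'$ without such loops, with $S\in\sigma(\mathbf P')$. All heads in an applicable loop are true, so $\mathbf P$ and $\mathbf P'$ have the same violated occurrences.

Call an occurrence in $\mathbf P'$ *proper* if it is applicable, has a true head, and is not a tautology. Proper occurrences also belong to $\mathbf P$, with the same degree, and they form no loop. Hence the literals required by Definition 2 can be enumerated so that the prerequisites of every proper occurrence precede its head.

As the reason for $L$, take the last proper occurrence with head $L$. If there is none, then $L$ is a default literal by Lemma 4(iii), and we take its default assumption. Let $d$ be the degree of the chosen reason. We must show $d\le\theta(L)$, and may assume $d\ge1$.

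*Isolating one track.* By Lemma 4, delete all inapplicable occurrences from $\mathbf P'$, which include the constraints. Then turn every remaining occurrence other than a tautology into a fact. Each rule now mentions only one atom.

Let $\mathbf G$ be the track of the atom $A$ of $L$. By Lemma 2, $S\in\sigma(\mathbf G,\mathbf Q)$ for a sequence $\mathbf Q$ in which $A$ does not occur. By (R8), $S\in\sigma(T,\mathbf Q)$ for some $T\in\sigma(\mathbf G)$. Moving $T$ to the end shows $T\subseteq S$, by Lemma 1. By Lemma 4(iii), any element of $S$ with atom $A$ lies in $T$. Thus $T=\langle L\rangle$, and $\langle L\rangle\in\sigma(\mathbf G)$.

*Reducing it to a test sequence.* Every rule in $\mathbf G$ is one of $L\leftarrow$, $\bar L\leftarrow$, and $L\leftarrow L$. The last $\bar L\leftarrow$ stems from the last violated rule about $A$. The last $L\leftarrow$ stems from the chosen reason if $d\le3$, and there is none if $d=4$.

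If $d\ge2$, append $\{L\leftarrow L\}$ by (R3), and delete all but the last occurrence of each of the three rules by (R5). If $d=1$, append $\{L\leftarrow\}$ instead, and delete everything except this fact and the last $\bar L\leftarrow$. In both cases we obtain $\mathbf T_d(L)$ and retain $\langle L\rangle$. Hence $d\le\theta(L)$.

**Part 2: $\rho_\theta(\mathbf P)\subseteq\sigma(\mathbf P)$.** Let $S\in\rho_\theta(\mathbf P)$ have the derivation $L_1,\dots,L_k$, with reasons $r_j$ of degrees $d_j$.

*Assembling test sequences.* Define sequences $\mathbf G_j$ as follows.

- If $r_j$ is an occurrence, then $\mathbf G_j$ is $\mathbf T_{d_j}(L_j)$ with the fact $L_j\leftarrow$ replaced by $L_j\leftarrow\mathit{pre}(r_j)$.
- If $r_j$ is a default assumption of degree 4, then $\mathbf G_j=\mathbf T_4(L_j)$.
- If $r_j$ is a default assumption of degree 0, then $\mathbf G_j=(\emptyset)$.

Let $S_j$ consist of the objective literals among $L_1,\dots,L_j$. We show by induction on $j$ that

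$$S_j\in\sigma(\emptyset,\mathbf G_1,\dots,\mathbf G_j).\tag{3}$$

For $j=0$, this is (R1). The step is trivial if $\mathbf G_j=(\emptyset)$. Otherwise, the atom of $L_j$ does not occur in $\mathbf G_1,\dots,\mathbf G_{j-1}$. By (R8), it suffices to prove $S_j\in\sigma(S_{j-1},\mathbf G_j)$.

Let $F=\{L_1\leftarrow,\dots,L_{j-1}\leftarrow\}$ and $\mathbf T=\mathbf T_{d_j}(L_j)$. By (R1), $\sigma(F)=\{S_{j-1}\}$. So (R8) and Lemma 2 give
$$\sigma(S_{j-1},\mathbf G_j)=\sigma(F,\mathbf G_j)=\sigma(\mathbf G_j,F).$$
By Lemma 5, (R8), (R6), and (R1),
$$\sigma(\mathbf T,F)\supseteq\sigma(\langle L_j\rangle,F)=\{S_j\}.$$

If $d_j=4$, then $\mathbf G_j=\mathbf T$, and the step is complete. Otherwise, take a new atom $x$, and let $\mathbf T'$ be $\mathbf T$ with $L_j\leftarrow x$ in place of $L_j\leftarrow$. All prerequisites of $r_j$ are facts of $F$, so
$$F\cup\{x\leftarrow\}\ \equiv\ F\cup\{x\leftarrow\mathit{pre}(r_j)\}.$$
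By (R2), updating $\mathbf T'$ with either program gives the same result. Eliminating $x$ by (R7) yields $\sigma(\mathbf T,F)=\sigma(\mathbf G_j,F)$. This proves (3).

*Rebuilding $\mathbf P$.* We now transform the sequence in (3), for $j=k$, into $\mathbf P$. Each step retains $S=S_k$.

1. For $d_j\ge2$, the track $\mathbf G_j$ ends with $\{L_j\leftarrow L_j\}$. Collect these tautologies in one final program, by Lemma 2. Since $S$ is causal, each such $L_j$ has a reason $r'_j$ of degree 1 in $\mathbf P$. Every set is closed under tautologies, so Lemma 3 replaces the final program by the set of these $r'_j$.
2. Whenever $r_j$ is an occurrence, replace the rule $L_j\leftarrow\mathit{pre}(r_j)$ introduced for it by $r_j$, using Lemma 4(ii).
3. Distribute the rules over $n$ programs. Put $r_j$ and $r'_j$ at their positions in $\mathbf P$. For $d_j\ge1$, put $\bar L_j\leftarrow$ at the position $v_j$ of the last violated rule about that atom in $\mathbf P$. By the definition of degrees, no track changes, so Lemma 2 applies.
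4. By causality, every violated occurrence of $\mathbf P$ has a head $\bar L_j$ with $d_j\ge1$. Its position is at most $v_j$. Add all these occurrences by (R5).
5. Delete $\bar L_j\leftarrow$ from position $v_j$ by (R4), unless it belongs to $P_{v_j}$.
6. Add all satisfied occurrences of $\mathbf P$ by (R3).

The result is $\mathbf P$. Hence $S\in\sigma(\mathbf P)$. ∎

Call a semantics *neutral* if it commutes with all renamings. For ELPs, a renaming is a permutation of the literals which respects complements. For GLPs, it is a permutation of the atoms.

**Corollary 1.** Exactly four neutral semantics for ELPs, and exactly twenty for GLPs, satisfy (R1)–(R9). Exactly three and twelve of them, respectively, assign an interpretation to every sequence $(\{\bar L\leftarrow\},\{L\leftarrow\})$.

*Proof.* By uniqueness of $\theta$, the semantics $\rho_\theta$ is neutral iff $\theta$ is invariant under renaming. For ELPs, this means that $\theta$ is constant. For GLPs, it means that $\theta$ has one of four values on all atoms and one of five on all default literals. By (1), the additional condition says $\theta\ge1$. ∎

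### 5.3 Semantics Defined by Compilation

Update semantics are often defined by a translation into an ordinary program. Postulate (R9) need not be assumed if the translation leaves definitions of auxiliary atoms unchanged.

**Theorem 6.** Let $\sigma$ be a semantics for ELPs satisfying (R6) and (R7). Suppose that for every sequence $\mathbf X$ and every finite set $\mathcal A$ of atoms containing those of $\mathbf X$, there is an ELP $K$ with the following property. Whenever $D$ is a program over $\mathcal A$ whose heads are atoms about which $\mathbf X$ has no rule, $\sigma(\mathbf X,D)$ consists of the restrictions to $\mathcal A$ of the answer sets of $K\cup D$. Then $\sigma$ satisfies (R9).

*Proof.* Let $S\in\sigma(\mathbf P)$, and let $r_1,\dots,r_k$ be an applicable loop. Obtain $\mathbf X$ by replacing each $r_i$ by $H(r_i)\leftarrow x_i$, with $x_i$ new. Let $D$ consist of the rules $x_i\leftarrow B(r_i)$, and let $\mathcal A$ be the set of atoms of $(\mathbf X,D)$. By (R7), $S\cup\{x_1,\dots,x_k\}$ is the restriction of an answer set $M$ of $K\cup D$. Fix an ordering of $M$, with a supporting rule for each element.

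If some rule of $D$ is not used, let $i$ be its index. Otherwise, $H(r_j)$ precedes $x_{j+1}$ for all $j$ modulo $k$. Then not every $x_j$ can precede $H(r_j)$, and we choose $i$ such that $H(r_i)$ precedes $x_i$.

In both cases, $M$ remains an answer set when $x_i\leftarrow B(r_i)$ is replaced by $x_i\leftarrow H(r_i)$. Eliminating the new atoms by (R7) proves the claim. ∎

## 6 Relations to Other Approaches

### 6.1 Semantics Based on Causal Rejection

We recall the four established semantics. Given $\mathbf P$ and $S$, an applicable occurrence in $P_i$ belongs to

- $\mathit{Rej}_>$, if some $P_j$ with $j>i$ contains an applicable rule with the complementary head;
- $\mathit{Rej}_\ge$, if this holds for some $j\ge i$;
- $\mathit{Rej}$, if it holds for some $j>i$ and an occurrence which is not itself in $\mathit{Rej}$.

Some presentations also reject inapplicable rules, which makes no difference. Constraints must always be satisfied.

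The interpretation $S$ is an *update answer set* if it is an answer set of the occurrences outside $\mathit{Rej}$. It is a *justified update* if it is an answer set of those outside $\mathit{Rej}_>$. For GLPs, these are the UA- and JU-semantics as presented by Slota and Leite (2017).

For GLPs, let $\mathit{Def}$ contain $\mathit{not}\,A$ whenever no applicable rule has head $A$. Then $S$ is a *dynamic stable model* if $S^*$ is the least set which contains $\mathit{Def}$ and is closed under the occurrences outside $\mathit{Rej}_>$, read as Horn clauses over literals. Using $\mathit{Rej}_\ge$ instead gives the *refined dynamic stable models*.

**Theorem 7.** These four semantics are the threshold semantics shown in Table 1.

*Table 1. Thresholds of the established semantics.*

| Semantics | Language | Objective literals | Default literals |
|---|---|:-:|:-:|
| Update answer sets | ELPs, GLPs | 3 | 4 |
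| Justified updates | ELPs, GLPs | 2 | 4 |
| Dynamic stable models | GLPs | 2 | 2 |
| Refined dynamic stable models | GLPs | 1 | 1 |

*Proof.* Each of the four definitions implies that $S$ is causal. For the first three, this holds because $S$ satisfies all unrejected occurrences. For the fourth, suppose a rule about $A$ is violated, and let $L$ be the true literal with atom $A$. Then $L\notin\mathit{Def}$. So $L$ is the head of an applicable occurrence outside $\mathit{Rej}_\ge$, which must be later than all violated rules about $A$.

Now let $S$ be causal. Every violated occurrence is followed by a complementary one of degree 1, which nothing rejects. An occurrence with a true head can be rejected only by a violated one. Hence $\mathit{Rej}$ consists exactly of the violated occurrences. The set $\mathit{Rej}_>$ adds the reasons of degree 3, and $\mathit{Rej}_\ge$ further adds those of degree 2.

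An answer set may use every true default literal. The true members of $\mathit{Def}$ are those whose default assumption has degree 0, and $\mathit{Def}$ has no false member if $S$ has a derivation. Thus, for causal $S$, each definition says precisely that $S$ has a derivation with the stated thresholds. ∎

For ELPs, the four neutral solutions are therefore plain union, the refined semantics with threshold 1, justified updates, and update answer sets. The last two are stated to coincide in the arXiv version of Eiter *et al.* They differ on $\mathbf T_3(L)$, an example also discussed by Slota and Leite (2017).

**Corollary 2.** Among all semantics satisfying (R1)–(R9), neutral or not:

(i) update answer sets form the greatest;

(ii) justified updates form the greatest which satisfies Overwriting;

(iii) for GLPs, dynamic stable models form the greatest which satisfies Overwriting and does not assign $\emptyset$ to any sequence $(\{A\leftarrow\},\{\mathit{not}\,A\leftarrow\mathit{not}\,A\})$;

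(iv) for GLPs, refined dynamic stable models form the only one which satisfies Overwriting and Addition of Tautologies.

*Proof.* Combine Theorems 3, 5, and 7 with (1). The sequence in (iii) is $\mathbf T_4(\mathit{not}\,A)$. ∎

### 6.2 Failed Postulates and Irrelevant Updates

Eiter *et al.* suggested that the failure of classical postulates is not due to their particular transformation. Their counterexamples to (U2), (U3), (K4), and (K5) have no loops. By Theorems 1 and 5, these examples apply to every solution of (R1)–(R9) for ELPs in which each fact can be overridden.

They also observed that dynamic logic programming admits a circular answer to

$$(\{\mathit{rain}\leftarrow,\ \ \mathit{cloudy}\leftarrow\mathit{rain}\},\ \ \{\mathit{not}\ \mathit{rain}\leftarrow\mathit{not}\ \mathit{cloudy}\}),$$

namely $\emptyset$. In this interpretation, the assumption $\mathit{not}\ \mathit{cloudy}$ has degree 0, and the new rule has degree 1. So $\emptyset$ is accepted whenever $\theta(\mathit{not}\ \mathit{rain})\ge1$. A semantics which allows the fact $\mathit{rain}\leftarrow$ to be retracted can therefore exclude this answer only by giving up one of the postulates.

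### 6.3 Semantics Outside the Classification

The minimal answer sets of Eiter *et al.* violate (R3). The set $\{a\}$ is minimal for $(\{\neg a\leftarrow\},\{a\leftarrow\mathit{not}\,b\})$. It ceases to be so when the satisfied rule $b\leftarrow\mathit{not}\,a$ is added, because $\{\neg a,b\}$ rejects nothing.

Abductive updates (Sakama and Inoue 1999) may discard a rule which no later rule contradicts. By Theorem 4, any semantics which yields such non-causal answers violates (R2), (R3), (R6), or (R7).

The semantics of Slota *et al.* (2014) allows both negations in heads. Its restriction to ELPs is not a threshold semantics. It assigns $\{\neg a\}$ to $(\{a\leftarrow\},\{\neg a\leftarrow\})$ but not to $(\{a\leftarrow\},\{\neg a\leftarrow\mathit{not}\,a\})$, contrary to Lemma 3.

## 7 Conclusion

For finite propositional ELPs and GLPs, we determined all update semantics which satisfy nine postulates valid for plain union. Causal rejection follows from four of the postulates. The full list leaves one parameter per literal, which can be read off five test sequences over a single atom. The four established causal rejection semantics differ only in this parameter.

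Several issues remain. We have not shown that the nine postulates are independent. Our proofs use the facts that each rule is about one atom, that each atom has two possible heads, and that updates are linearly ordered. Disjunctive programs, programs with both negations in heads, and inheritance hierarchies therefore need further arguments. It would also be of interest to weaken (R3) so as to include semantics based on minimal change.

## Appendix A: Proof of Theorem 2

If a sequence has no rule about $A$, then the assumption $\mathit{not}\,A$ has degree 0. So it does not matter whether such default literals are listed in a derivation, and we may ignore changes of alphabet.

**(R1)** For a single program, the causal interpretations are its models, and all their reasons have degree 0.

**(R2)** A causal interpretation satisfies the last program, so let $S$ be a model of $U$ and $V$. Causality depends on the last program only through the literals it fires. The violated occurrences are the same in both sequences, and so are the degrees of all reasons outside the last program.

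If a rule about the atom of some $L\in S^*$ with $\theta(L)=0$ is violated, neither sequence has a derivation. Otherwise, all applicable rules of the last program are admissible. A derivation exists iff no proper subset of $S^*$ is closed under all admissible reasons. This depends on the last program only through its closed sets.

**(R3)** No violated occurrence is added, and existing reasons keep their degrees.

**(R4)** Deleting a constraint is harmless. A violated occurrence does not lie in the last program of its track which contains an applicable rule. Its deletion therefore preserves causality. It removes no reason and increases no degree.

**(R5)** If $r$ is inapplicable, it has no effect. Otherwise $r'$ is applicable too. Adding $r$ then changes neither the last position of an applicable rule about its atom nor the last position of a violated one. So causality and the existing degrees are unchanged. If $r$ is a reason, then $r'$ can replace it in any derivation, since its degree is no greater and $\mathit{pre}(r')\subseteq\mathit{pre}(r)$.

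**(R6)** Causality and degrees depend only on tracks and constraints.

**(R7)** An interpretation assigned to the left-hand sequence satisfies $x\leftarrow B$, which is the only rule about $x$. So it has the form $S^x$, where $S$ does not mention $x$.

An occurrence in $(\mathbf X,U)$ is applicable, or violated, in $S^x$ iff its unfolding is so in $S$. Hence causality and degrees correspond. Any reason for $x$ or for $\mathit{not}\,x$ has degree 0.

A derivation of $S^x$ gives one of $S$ by omitting the literal with atom $x$. Conversely, if $B$ is true, insert $x$ directly after the last prerequisite in $B$, or at the start if there is none. If $B$ is false, at most the assumption $\mathit{not}\,x$ has to be added.

**(R8)** Let $\mathcal A$ be the set of atoms of $\mathbf P$, and let $S_0$ be the restriction of $S$ to $\mathcal A$. Each track lies entirely in $\mathbf P$ or entirely in $\mathbf Q$. Reasons for literals over $\mathcal A$ have prerequisites over $\mathcal A$, so these literals can be listed first. Thus $S\in\rho_\theta(\mathbf P,\mathbf Q)$ iff

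(a) $S_0\in\rho_\theta(\mathbf P)$;

(b) $S$ is causal for $\mathbf Q$; and

(c) the remaining literals can be derived by admissible reasons from the true literals over $\mathcal A$.

Likewise, for $T$ over $\mathcal A$, we have $S\in\rho_\theta(T,\mathbf Q)$ iff $T=S_0$ and (b) and (c) hold.

**(R9)** A derivation cannot use all occurrences of a loop, since each head would have to precede the next. Replace an unused occurrence by the tautology with the same head. Both rules are applicable and satisfied, so causality, degrees, and the derivation are preserved. ∎
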